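# When Can Window Influence Be Estimated? Optimal Error Bounds without Exponential Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Window-level data attribution asks how deleting one training point changes the progress of SGD between steps $t_1$ and $t_2$. The error bound for the Window-level Influence Estimator (WIE) of Xu et al. (2026) grows exponentially in both endpoints. We remove this growth under the same four assumptions, with no convexity and no spectral gap. Our *Antiperiodic Window Estimator* (AWE) solves the linearized recurrence on a neighborhood of the window, with a boundary condition that couples the two ends. Its error bound depends on how the Hessians drift near the window, and not on how long training has run. For late windows and a given drift rate, we determine the minimax error among estimators that inspect the losses near the recorded trajectory, including a square-root logarithmic factor. AWE attains this rate, while WIE can be exponentially worse. For mini-batch SGD on a loss bounded below, the bound averaged over windows *decreases* as $\tau^{-1/4}$ in the training time $\tau$, down to an explicit floor. The exponent $1/4$ is optimal.

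## 1 Introduction

Trajectory-based attribution predicts leave-one-out (LOO) retraining by linearizing SGD around a recorded run (Hara et al., 2019; Wang et al., 2025). Xu et al. (2026) extend this approach to a training window $[t_1,t_2]$. Suppose that the Hessians are bounded by $M_H$ and are $L_H$-Lipschitz, and that the LOO run stays within distance $M$ of the recorded run. Their main theorem bounds the expected error of WIE by

$$\frac{\tilde B}{M_H}\left(e^{M_H\eta_{\max}t_2}+e^{M_H\eta_{\max}t_1}-2\right),\qquad \tilde B=\frac{M_HM}{S_{\min}}+\frac{L_HM^2}{2}. \tag{1}$$

Answering zero has error at most $2M$, so a useful guarantee must be much smaller than $M$. Bound (1) meets this standard only for a logarithmically long initial phase, even if the window is short.

We show that **window influence can remain estimable throughout a long non-convex run**. There are two obstacles. First, negative curvature amplifies the linearization error, even when the true deviation stays bounded. Second, errors accumulate in nearly flat directions, until the deviation at a single time can no longer be recovered from the record.

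The **Antiperiodic Window Estimator (AWE)** overcomes both. It uses the steps after the window as well as those before it, so that expanding directions are solved backward in time, where they contract. In nearly flat directions its endpoint errors may be large. However, they change slowly and almost cancel in the window increment.

Our contributions are:

- **A bound without exponential growth.** Under exactly the assumptions of (1), Theorem 1 bounds the error on every window, for every batch sequence, using quantities local to that window.
- **A guarantee for long runs.** For random mini-batches, Theorem 2 controls the Hessian drift from the training dynamics. It needs only a mean-square bound on the LOO deviation.
- **Matching lower bounds.** Theorem 3 gives the minimax rate. Propositions 4 and 5 show that WIE itself cannot attain it, and that our rate in training time is optimal.

## 2 Related Work

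**Error bounds for trajectory-based influence.** Hara et al. (2019) introduced the linearized recurrence. They bound its error uniformly in time for strongly convex losses, and with growth in the horizon for non-convex losses. Luo et al. (2023) obtain second-order, time-uniform bounds under positive-definiteness or contraction assumptions. Shi et al. (2025) correct for the deleted point's own Hessian. Assuming bounded gradients in place of a bounded deviation, they prove a second-order non-convex bound that grows as $\exp(2M_H\sum_t\eta_t)$. Deng et al. (2026) study how the error depends on the learning rate and horizon, and propose an error proxy. We know of no earlier window guarantee that stays informative at all horizons under persistent negative curvature and without a spectral gap.

**Stationary approximations.** SOURCE (Bae et al., 2024) treats curvature as stationary within segments of training. We borrow this idea, change the boundary condition, and bound the resulting error.

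**Shadowing and boundary value problems.** Replacing an unstable initial value problem by a boundary value problem is the basis of least-squares and periodic shadowing (Wang et al., 2014; Lasagna et al., 2019). Orvieto and Lucchi (2019) apply shadowing to optimization. Time-uniform shadowing results of this kind rely on hyperbolicity or contraction. Antiperiodic conditions are a classical tool for evolution equations that lack coercivity (Okochi, 1988; Haraux, 1989). Our kernel bound is a square-function estimate of the type used in maximal regularity theory, where logarithmic losses in the sup norm are well known (Kovács et al., 2016). What we add is the window estimator, its finite-deletion guarantees, and the lower bounds.

## 3 Preliminaries and Problem Formulation

### 3.1 Setup

Write $\ell_i(\theta)=\ell(z_i;\theta)$ for $\theta\in\mathbb R^p$ and $F=\frac1N\sum_{i=1}^N\ell_i$. Fix a target $z_j$. The recorded run and the LOO run share their initialization and batches:

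$$\theta^{[t+1]}=\theta^{[t]}-\frac{\eta_t}{|S_t|}\sum_{i\in S_t}\nabla\ell_i(\theta^{[t]}),\qquad 
\theta_{-j}^{[t+1]}=\theta_{-j}^{[t]}-\frac{\eta_t}{|S_t|}\sum_{i\in S_t\setminus\{j\}}\nabla\ell_i(\theta_{-j}^{[t]}),$$

for $0\le t<T$. Let $\mu^{[t]}=\theta_{-j}^{[t]}-\theta^{[t]}$. Let $H_i^{[t]}=\nabla^2\ell_i(\theta^{[t]})$, and let $H^{[t]}$ be its mean over $i\in S_t$. Define

$$P^{[t]}=I-\eta_tH^{[t]},\qquad P^{[s,t]}=P^{[t-1]}\cdots P^{[s]},\qquad \iota^{[t]}=\mathbf 1_{j\in S_t}\frac{\eta_t}{|S_t|}\nabla\ell_j(\theta^{[t]}).$$

Norms are Euclidean or operator norms. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants.

### 3.2 Assumptions

We use the assumptions of Xu et al. (2026).

- **(A1)** $0\le\eta_t\le\eta_{\max}$ and $|S_t|\ge S_{\min}\ge 1$.
- **(A2)** Each $\nabla^2\ell_i$ is $L_H$-Lipschitz.
- **(A3)** $\|H^{[t]}\|\le M_H$ and $\|H_j^{[t]}\|\le M_H$ for all $t$.
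- **(A4)** $\|\mu^{[t]}\|\le M$ for all $t$.

### 3.3 Problem Formulation

The quantity to estimate is the window influence $\Delta\theta=\mu^{[t_2]}-\mu^{[t_1]}$. WIE solves $\hat\mu^{[t+1]}=P^{[t]}\hat\mu^{[t]}+\iota^{[t]}$ from $\hat\mu^{[0]}=0$ and returns $\hat\mu^{[t_2]}-\hat\mu^{[t_1]}$.

We call a possibly randomized estimator *local* if it uses only the constants in the assumptions, the training record, and the losses restricted to points within distance $M/10$ of the recorded iterates. This allows derivatives of every order at those iterates and unlimited computation.

## 4 Antiperiodic Window Estimator

### 4.1 Overview of AWE

AWE has two steps. The first groups SGD updates into short blocks, which averages the fluctuations of the batch Hessians. The second solves a boundary value problem over these blocks.

### 4.2 Step 1: Block Contributions

Choose $n\ge1$, $K\ge0$ and integers

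$$s_{-K}<\dots<s_0=t_1<\dots<s_n=t_2<\dots<s_{n+K}\le T.$$

Block $k$ consists of the steps $s_k\le t<s_{k+1}$. The $J=n+2K$ blocks form the *neighborhood* of the window. Steps with $t<0$ are idle, with $\eta_t=0$ and $\mu^{[t]}=0$.

Let $h>0$ bound the sum of the step sizes in each block. We require that either all blocks are single steps or $M_Hh\le1/2$. Put

$$w=nh,\qquad R=(n+K)h.$$

For blocks of duration exactly $h$, $w$ is the duration of the window and $R-w$ is the look-ahead. The propagator and the contribution of block $k$ are

$$\Phi_k=P^{[s_k,s_{k+1}]},\qquad a_k=\sum_{t=s_k}^{s_{k+1}-1}P^{[t+1,s_{k+1}]}\iota^{[t]}.$$

### 4.3 Step 2: The Antiperiodic Condition

Choose a symmetric positive semidefinite reference matrix $\Phi$. Eigenvalues above one represent negative curvature and are allowed. When $M_Hh\le1/2$, the *default* is $\Phi=(\Phi_0+\Phi_0^\top)/2$. Its spectrum lies in $[1/3,5/3]$, because $\|\Phi_0-I\|\le\sqrt e-1$.

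**Definition 1 (AWE).** *Solve*

$$\nu_{k+1}=\Phi\nu_k+a_k\quad(-K\le k<n+K),\qquad \nu_{-K}+\nu_{n+K}=0, \tag{2}$$

*and return $\widehat{\Delta\theta}=\nu_n-\nu_0$.*

The solution exists and is unique because $I+\Phi^J$ is invertible.

**Implementation of AWE.** For a query vector $q$, the scores $\langle q,\widehat{\Delta\theta}\rangle$ of all training points can be computed together. With equal blocks and the default $\Phi$, the number of Hessian-vector products is that of logarithmically many sweeps of the neighborhood (Appendix D). Earlier steps are never visited.

## 5 Theoretical Guarantee

Give the blocks weights $\rho_k=n$ for $0\le k<n$, and $\rho_{-1-l}=\rho_{n+l}=n+l$ for $0\le l<K$. Let $\delta_k=\|\Phi_k-\Phi\|$ if $s_k>0$, and $\delta_k=0$ otherwise. Define the *drift* and a logarithmic factor:

$$\mathcal D=\frac1h\Big(\sum_k\frac{\delta_k^2}{\rho_k}\Big)^{1/2},\qquad \Lambda=3+2\log\frac Rw .$$

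**Theorem 1 (Window-level error bound).** *Under (A1)–(A4), for every batch sequence, every window, and every choice of blocks and $\Phi$ allowed in Section 4,*

$$\|\Delta\theta-\widehat{\Delta\theta}\|\le w\left(5\tilde B\sqrt\Lambda+3M\mathcal D+\frac{2M}{R}\right). \tag{3}$$

*In addition, with $\Pi_t=\prod_{s<t}(1+\eta_sM_H)$, the error of WIE is at most*

$$\frac{\tilde B}{M_H}\,(\Pi_{t_2}-\Pi_{t_1}). \tag{4}$$

Both bounds are determined by the record and the constants. Since (4) is at most (1), using the estimator with the smaller bound never gives a worse guarantee than (1).

The next result bounds the drift for random mini-batches. It uses the following conditions.

- **(B1)** The step size $\eta$ is constant, the initialization is fixed, and the batches are independent uniform subsets of size $b$. Blocks have $m$ steps, with $h=\eta m\le 1/(2M_H)$, and $\Phi$ is the default.
- **(B2)** (A2) holds and $\|\nabla^2\ell_i\|\le M_H$ everywhere. At each fixed $\theta$, the batch gradient and batch Hessian differ from those of $F$ by at most $\sigma$ and $\sigma_H$, respectively, in root mean square.
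- **(B3)** $\mathbb E\|\mu^{[t]}\|^2\le M^2$ for all $t$.

Define

$$B_*=\frac{L_HM^2}{2}+\frac{M_HM}{N}+M\sigma_H\sqrt{\frac{\log(2p)}{m}}.$$

**Theorem 2 (Random mini-batches).** *Assume (B1)–(B3). Let $V$ be the sum of $\eta\,\mathbb E\|\nabla F(\theta^{[t]})\|^2$ over the steps $t\ge0$ of the neighborhood. Then*

$$\mathbb E\|\Delta\theta-\widehat{\Delta\theta}\|\lesssim w\left(\Lambda B_*+\frac MR+ML_H\sqrt{R(V+\eta\sigma^2)}\right). \tag{5}$$

*Suppose also that $F(\theta^{[0]})-\inf F\le F_0$. Put $\tau=\eta T$ and $v^2=F_0/\tau+M_H\eta\sigma^2$. If $1/M_H\le R\le\tau/2$, then the expected error averaged over $t_1\in\{0,\dots,T-(n+K)m\}$ is at most*

$$Cw\left(\Lambda B_*+\frac MR+ML_HRv\right). \tag{6}$$

When $R\asymp(L_Hv)^{-1/2}$ is allowed, the last two terms in the bracket are of order $M\sqrt{L_Hv}$.

**Example.** Keep $M_H,L_H,F_0,w$ and $h$ of constant order. Suppose that $\eta/b$ and $M$ are of order $1/N$. One use of a point with a unit gradient then moves the parameters by order $M$. Take $\sigma^2=O(1/b)$, $\sigma_H^2=O(\log(2p)/b)$ and $R\asymp\min(\tau,N)^{1/4}$. Bound (6) becomes

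$$M\cdot O\!\left(\tau^{-1/4}+N^{-1/4}+N^{-1/2}\log N\,\log(2p)\right).$$

For $p$ polynomial in $N$, this is $o(M)$ as $\tau,N\to\infty$ **at any relative rate**. In the same regime, (1) exceeds $M$ after a training time $O(\log N)$.

Appendix B proves both theorems.

## 6 Optimality

### 6.1 Can Any Local Estimator Do Better?

Fix $T$, a step size $\eta\le1/(2M_H)$, a batch size $b\ge M_H/(L_HM)$ and a drift rate $\kappa\ge0$. The condition on $b$ gives $\tilde B\asymp L_HM^2$. Let $\mathcal C_\kappa$ be the class of runs with these parameters, in any dimension and with any dataset and batch sequence, that satisfy (A1)–(A4) and

$$\|H^{[t+1]}-H^{[t]}\|\le\kappa\eta .$$

**Theorem 3 (Minimax rate).** *Let $w=\eta(t_2-t_1)$ and*

$$\lambda=\max\Big\{L_HM,\ \sqrt\kappa,\ \frac1{\eta(T-t_1)}\Big\}.$$

*Suppose that $2/M_H\le w\le1/\lambda$ and $\eta(t_1-1)\ge\frac2\lambda\log\big(1+\frac{\lambda}{L_HM}\big)$. Then*

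$$\inf_{\mathcal E\ \mathrm{local}}\ \sup_{\mathcal C_\kappa}\ \mathbb E\|\Delta\theta-\mathcal E\|\ \asymp\ w\left(M\lambda+L_HM^2\sqrt{\log\frac{e}{w\lambda}}\right). \tag{7}$$

*AWE attains this rate.*

Thus drift and limited look-ahead both have an unavoidable cost, and the square-root logarithm is necessary. If the window ends at $T$, the rate in (7) is the trivial order $M$.

### 6.2 Is a New Estimator Needed?

**Proposition 4.** *Suppose that $L_HM\le M_H/2$.*

1. *On some run in $\mathcal C_0$, WIE has error at least $c\,wL_HM^2(1+\eta M_H/2)^{t_1-1}$ on every window with $t_1\ge1$.*
2. *If $\eta(t-1)\ge1/(L_HM)$, every local estimator of $\mu^{[t]}$ has worst-case error at least $cM$ on $\mathcal C_0$.*

By the first part, no sharper analysis of WIE can remove its exponential. The target is used only once in that run, so the correction of Shi et al. (2025) has the same error. By the second part, the accuracy of AWE cannot be obtained by estimating each endpoint accurately.

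### 6.3 Is the Rate in Training Time Optimal?

**Proposition 5.** *Let $M_H=L_H=1$ and $\eta=1/2$. For every large $T$ and $N\ge T$, there are two full-batch problems satisfying (B2) and (A4), with $M=1/T$ and $F_0\le C$, that have the following property. On one of them, any given local estimator has error at least $cMT^{-1/4}$, averaged over the windows $[t,t+1]$ with $T/4\le t\le T/2$.*

For these problems $\sigma=\sigma_H=0$, and (6) gives $O(MT^{-1/4})$. Appendix C proves the three results of this section.

## 7 Conclusion

The exponential in the WIE bound comes from solving the linearized dynamics forward from initialization. An antiperiodic boundary condition removes it under the same assumptions. What remains is the cost of the Taylor remainder, Hessian drift and limited look-ahead, and no local estimator avoids any of the three.

## Limitations

**Stability and look-ahead.** Like (1), our bounds assume a bounded LOO deviation and are useful only when it is small. AWE also needs recorded steps after the window.

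**Scope of optimality.** Theorem 3 covers the stated range of windows and does not apply to estimators that retrain. We do not claim that the noise terms in Theorem 2 are optimal.

**Optimizer and evaluation.** We analyze plain SGD and report no experiments.

## A Derivation of the Antiperiodic Estimator

Subtracting the two SGD updates gives the exact recurrence

$$\mu^{[t+1]}=P^{[t]}\mu^{[t]}+\iota^{[t]}+\eta_tr^{[t]},$$

where

$$r^{[t]}=\frac{\mathbf 1_{j\in S_t}}{|S_t|}H_j^{[t]}\mu^{[t]}-\frac1{|S_t|}\sum_{i\in S_t\setminus\{j\}}\Big(\nabla\ell_i(\theta_{-j}^{[t]})-\nabla\ell_i(\theta^{[t]})-H_i^{[t]}\mu^{[t]}\Big).$$

As in Xu et al. (2026), (A2) and (A3) imply

$$\|r^{[t]}\|\le\frac{\mathbf 1_{j\in S_t}}{|S_t|}M_H\|\mu^{[t]}\|+\frac{L_H}{2}\|\mu^{[t]}\|^2. \tag{8}$$

Under (A1) and (A4), this is at most $\tilde B$.

Put $\mu_k=\mu^{[s_k]}$. For $t$ in block $k$, the condition on the blocks gives $\|P^{[t+1,s_{k+1}]}\|\le\sqrt e$. Unrolling one block, and using $\mu_k=0$ when $s_k\le0$, we get

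$$\mu_{k+1}=\Phi\mu_k+a_k+f_k,\qquad \|f_k\|\le\delta_k\|\mu_k\|+\sqrt e\sum_{t=s_k}^{s_{k+1}-1}\eta_t\|r^{[t]}\|. \tag{9}$$

For $\phi\ge0$ and $0\le l\le J$, let $G_l(\phi)=\phi^l/(1+\phi^J)$, with $0^0=1$. Define

$$u_k=\begin{cases}G_{n-1-k}-G_{-1-k},&-K\le k<0,\\ G_{n-1-k}+G_{J-1-k},&0\le k<n,\\ G_{J-1-k}-G_{J+n-1-k},&n\le k<n+K.\end{cases}$$

**Lemma 6.** *If $d_{k+1}=\Phi d_k+f_k$ for $-K\le k<n+K$, and $d_{-K}+d_{n+K}=\zeta$, then*

$$d_n-d_0=(G_{K+n}-G_K)(\Phi)\,\zeta+\sum_ku_k(\Phi)f_k. \tag{10}$$

*Proof.* We have $d_i=\Phi^{i+K}d_{-K}+\sum_{k<i}\Phi^{i-1-k}f_k$. Taking $i=n+K$ gives

$$d_{-K}=(I+\Phi^J)^{-1}\Big(\zeta-\sum_k\Phi^{n+K-1-k}f_k\Big).$$

Substituting this back yields

$$d_i=G_{i+K}(\Phi)\zeta+\sum_{k<i}G_{i-1-k}(\Phi)f_k-\sum_{k\ge i}G_{J+i-1-k}(\Phi)f_k.$$

Subtract the case $i=0$ from the case $i=n$. $\square$

Applying the lemma to (2) gives the closed form

$$\widehat{\Delta\theta}=\sum_ku_k(\Phi)a_k. \tag{11}$$

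Applying it to $d_k=\mu_k-\nu_k$ shows that the error $\Delta\theta-\widehat{\Delta\theta}$ equals the right side of (10), with $f_k$ from (9) and $\zeta=\mu_{-K}+\mu_{n+K}$.

## B Proof of the Error Bounds

### B.1 Kernel Estimates

**Lemma 7.** *For every $\phi\ge0$,*

$$|G_{K+n}(\phi)-G_K(\phi)|\le\frac n{n+K},\qquad |u_k(\phi)|\le\frac{2n}{\rho_k},\qquad \sum_k\rho_ku_k(\phi)^2\le\frac{13}{2}n^2.$$

*Proof.* By continuity we may assume $\phi>0$ and $\phi\ne1$. Let $\psi=\min(\phi,1/\phi)$. For $0\le l\le K$, we claim that

$$|G_{l+n}(\phi)-G_l(\phi)|\le\psi^l(1-\psi^n)\le\frac n{n+l}. \tag{12}$$

The first inequality is immediate for $\phi<1$. For $\phi>1$, the left side equals $\psi^{2K-l}(1-\psi^n)/(1+\psi^J)$, and $2K-l\ge l$. For the second inequality, consider the decreasing sequence $(1-\psi)\psi^i$, $0\le i<n+l$. Its total is at most one, and its last $n$ terms sum to $\psi^l(1-\psi^n)$.

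Since $G_{J-l}(\phi)=G_l(1/\phi)$, we have $u_{n+l}(\phi)=(G_{l+1+n}-G_{l+1})(1/\phi)$. Hence (12) bounds both $|u_{-1-l}|$ and $|u_{n+l}|$ by $\psi^l(1-\psi^n)$ for $0\le l<K$. Inside the window, $0\le u_k\le2$. This proves the first two assertions.

For the third, use $1-\psi^n\le\min\{1,n(1-\psi)\}$ to obtain

$$\sum_{l\ge0}(n+l)\psi^{2l}(1-\psi^n)^2=\frac{n(1-\psi^n)^2}{1-\psi^2}+\frac{\psi^2(1-\psi^n)^2}{(1-\psi^2)^2}\le n^2+\frac{n^2}4 .$$

Each side of the window contributes at most this amount, and the window itself contributes at most $4n^2$. $\square$

We also use the elementary sums

$$\sum_k\rho_k^{-1}\le\Lambda,\qquad\sum_k\rho_k^{-1/2}\lesssim\sqrt{n+K},\qquad\sum_k\rho_k\le(n+K)^2. \tag{13}$$

### B.2 Proof of Theorem 1

**Step 1: Boundary term.** We have $\|\zeta\|\le2M$. By Lemma 7 and the spectral theorem, the first term of (10) has norm at most $2Mn/(n+K)=2Mw/R$.

**Step 2: Residual terms.** Let $q$ be a unit vector. The matrices $u_k(\Phi)$ are symmetric, so Cauchy–Schwarz gives

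$$\Big\langle q,\sum_ku_k(\Phi)f_k\Big\rangle\le\Big\langle q,\sum_k\rho_ku_k(\Phi)^2q\Big\rangle^{1/2}\Big(\sum_k\frac{\|f_k\|^2}{\rho_k}\Big)^{1/2}.$$

The first factor is at most $\sqrt{13/2}\,n$ by Lemma 7. By (9) and (13), the second is at most $hM\mathcal D+\sqrt e\,h\tilde B\sqrt\Lambda$. Since $\sqrt{13/2}<3$ and $\sqrt{13e/2}<5$, this proves (3).

**Step 3: The bound for WIE.** The error $E_t=\mu^{[t]}-\hat\mu^{[t]}$ satisfies $E_0=0$ and $\|E_{t+1}-E_t\|\le\eta_t(M_H\|E_t\|+\tilde B)$. By induction, $\|E_t\|\le\tilde B(\Pi_t-1)/M_H$. Therefore $\|E_{t+1}-E_t\|\le\tilde B(\Pi_{t+1}-\Pi_t)/M_H$. Summing over the window proves (4). $\square$

### B.3 Proof of Theorem 2

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $U=\sqrt{V+\eta\sigma^2}$.

**Step 1: Movement of the iterates.** Split each update into its full-gradient part and a martingale difference. Apply Cauchy–Schwarz to the former and orthogonality to the latter. For nonnegative $s,t$ in the neighborhood, this gives

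$$\|\theta^{[t]}-\theta^{[s]}\|_{L^2}\le\sqrt{\eta|t-s|}\,(\sqrt V+\sigma\sqrt\eta)\lesssim U\sqrt{\eta|t-s|}. \tag{14}$$

**Step 2: Block propagators.** For $s_k\ge0$, put $A_k=\nabla^2F(\theta^{[s_k]})$ and $\Psi_k=(I-\eta A_k)^m$. Telescoping gives

$$\Phi_k-\Psi_k=\eta\sum_{t=s_k}^{s_{k+1}-1}(I-\eta A_k)^{s_{k+1}-1-t}\,(A_k-H^{[t]})\,P^{[s_k,t]}.$$

The two outer factors are determined before $S_t$ is drawn, and the product of their norms is at most $\sqrt e$. Split the middle factor as

$$\big(A_k-\nabla^2F(\theta^{[t]})\big)+\big(\nabla^2F(\theta^{[t]})-H^{[t]}\big).$$

By (A2) and (14), the first part contributes at most $ChL_HU\sqrt h$ in $L^2$.

The second part gives a sum of matrix martingale differences $X_t$. For the Schatten norm of order $r\ge2$, such sums satisfy

$$\mathbb E\Big\|\sum_tX_t\Big\|_r^2\le(r-1)\sum_t\mathbb E\|X_t\|_r^2$$

(Huang et al., 2022). With $r=\max(2,\log p)$ we have $\|X\|\le\|X\|_r\le e\|X\|$. So this part contributes at most $C\eta\sigma_H\sqrt{m\log(2p)}$ in $L^2$.

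The same telescoping gives $\|\Psi_k-\Psi_0\|\le\sqrt e\,hL_H\|\theta^{[s_k]}-\theta^{[s_0]}\|$. Since $\Psi_0$ is symmetric, $\|\Psi_0-\Phi\|\le\|\Psi_0-\Phi_0\|$. Using (14) and $|k|\le\rho_k$, we conclude that

$$\|\delta_k\|_{L^2}\lesssim h\left(L_HU\sqrt{h\rho_k}+\sigma_H\sqrt{\log(2p)/m}\right). \tag{15}$$

**Step 3: One window.** The batch $S_t$ is independent of $\mu^{[t]}$ and contains $j$ with probability $b/N$. Thus (8) and (B3) give $\mathbb E\|r^{[t]}\|\le M_HM/N+L_HM^2/2$. By (9), Cauchy–Schwarz and (15),

$$\mathbb E\|f_k\|\lesssim h\big(B_*+ML_HU\sqrt{h\rho_k}\big).$$

Lemma 7 holds for every realization of $\Phi$. Hence (10) gives

$$\mathbb E\|\Delta\theta-\widehat{\Delta\theta}\|\le\frac{2Mw}R+\sum_k\frac{2n}{\rho_k}\mathbb E\|f_k\|.$$

Now (13) proves (5).

**Step 4: Averaging over windows.** Smoothness gives

$$\mathbb EF(\theta^{[t+1]})\le\mathbb EF(\theta^{[t]})-\frac\eta2\mathbb E\|\nabla F(\theta^{[t]})\|^2+\frac{M_H\eta^2\sigma^2}2.$$

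Therefore $\sum_{t<T}\eta\,\mathbb E\|\nabla F(\theta^{[t]})\|^2\le2\tau v^2$. There are at least $T/2$ starting points, and each step lies in at most $Jm\le2R/\eta$ neighborhoods. So the average of $V$ is at most $8Rv^2$. Also $\eta\sigma^2\le Rv^2$, because $R\ge1/M_H$. Averaging (5) and applying Jensen's inequality proves (6). $\square$

## C Proof of the Lower Bounds

### C.1 Realizing a Prescribed Deviation

**Lemma 8.** *There is an absolute constant $0<c_0\le1/6$ with the following property. Let $L_HM\le M_H/2$ and $b\ge2$. Suppose that symmetric matrices $A_t$ and vectors $y_t,r_t$ satisfy*

$$y_{t+1}=(I-\eta A_t)y_t+\eta r_t\qquad(1\le t<T),$$

*with $\|A_t\|\le M_H/2$, $\|y_t\|\le M/2$ and $\|r_t\|\le c_0L_HM^2$ throughout. Put $A_0=A_1$. Then some run satisfying (A1)–(A4) has*

$$\theta^{[t]}=0,\qquad H^{[t]}=0\oplus A_t,\qquad \mu^{[t]}=(M/2,y_t)\ \text{ for }t\ge1.$$

*The target is used only at step $0$. On the ball $\|\theta\|\le M/4$, the losses depend only on $(A_t)$ and $y_1$.*

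*Proof.* Write $\theta=(x,y)$ with $x\in\mathbb R$, and let $\omega_t=(M/2,y_t)$. Use $b$ fresh points at each step.

At step $0$, give every point the loss $\frac12y^\top A_0y$. Add $(b/\eta)\langle\omega_1,\theta\rangle$ to the loss of $z_j$, and subtract it from the loss of one other point in that batch.

Fix a smooth radial cutoff $\chi$ that equals one near zero and vanishes outside the ball of radius $1/4$. At step $t\ge1$, give every point the loss

$$\tfrac12y^\top A_ty-\beta_t(\theta)-\beta_t(-\theta),\qquad \beta_t(\theta)=\chi\Big(\frac{\theta-\omega_t}M\Big)\big\langle(0,r_t),\theta-\omega_t\big\rangle .$$

The two bumps have disjoint supports and vanish for $\|\theta\|\le M/4$. Their second and third derivatives have norms at most $C\|r_t\|/M$ and $C\|r_t\|/M^2$, in every dimension. So (A2) and (A3) hold if $c_0$ is small.

Every batch gradient vanishes at zero, so the run started at zero stays there. The LOO run moves to $\omega_1$ in its first step. At $\omega_t$, the batch gradient is $(0,A_ty_t-r_t)$, so the next iterate is $\omega_{t+1}$. Finally, $\|\omega_t\|\le M$. $\square$

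If $y_1=0$, the lemma applies to both $(y_t,r_t)$ and $(-y_t,-r_t)$. A local estimator cannot distinguish the two resulting runs. By the triangle inequality, its expected window error on one of them is at least

$$\|y_{t_2}-y_{t_1}\|. \tag{16}$$

### C.2 Proof of Theorem 3

Put $n=t_2-t_1$. The hypotheses imply $L_HM\le\lambda\le M_H/2$, $b\ge2$ and $\eta\lambda\le1/4$.

**Step 1: Upper bound.** Use single-step blocks, $\Phi=P^{[t_1]}$, and $n+K=\lfloor1/(\eta\lambda)\rfloor$. Then $K\ge0$, $t_2+K\le T$, and $1/(2\lambda)\le R\le1/\lambda$. We have $\delta_k\le\eta^2\kappa|k|\le\eta^2\kappa\rho_k$, so (13) gives $\mathcal D\le\kappa R\le\lambda$. Bound (3) is now at most $w(5\tilde B\sqrt\Lambda+7M\lambda)$. Since $\tilde B\le\frac32L_HM^2$ and $\Lambda\le3\log\frac e{w\lambda}$, the upper bound follows.

**Step 2: The logarithmic term.** Let $i_*=\lfloor\log_2\frac1{w\lambda}\rfloor$ and $r=c_0L_HM^2$. Use basis vectors $e_0,\dots,e_{i_*}$ and the constant matrix

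$$A_t=\operatorname{diag}\Big(0,\frac1{2w},\frac1{4w},\dots,\frac1{2^{i_*}w}\Big).$$

Start from $y_1=0$. Set $r_t=re_0$ for $t_1\le t<t_2$. For $1\le i\le i_*$, set $r_t=re_i$ for $t_1-2^in\le t<t_1-2^{i-1}n$. Set $r_t=0$ otherwise.

These intervals are disjoint. They lie in $t\ge1$ because $2^{i_*}w\le1/\lambda\le\eta(t_1-1)$. Their total duration is $2^{i_*}w$, so $\|y_t\|\le r/\lambda\le c_0M$. Thus Lemma 8 applies.

Coordinate $0$ changes by $rw$ over the window. Coordinate $i\ge1$ contracts by the factor $1-1/(2^in)$ at each step, and so retains at least a quarter of its value over $2^in$ steps. At $t_1$ it is therefore at least $2^irw/8$. During the window it loses a fraction at least $1-e^{-2^{-i}}\ge2^{-i-1}$ of this value. Hence

$$\|y_{t_2}-y_{t_1}\|\ge\frac{rw}{16}\sqrt{i_*+1}\gtrsim wL_HM^2\sqrt{\log\frac e{w\lambda}}.$$

By (16), this gives the second term of (7). If $\lambda=L_HM$, it also gives the first.

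**Step 3: Drift and look-ahead.** Suppose that $\lambda=\sqrt\kappa$ or $\lambda=1/(\eta(T-t_1))$. Take $y$ scalar, with

$$A_t=-\lambda\quad(t<t_2),\qquad A_t=-\big(\lambda-\kappa\eta(t-t_2)\big)_+\quad(t\ge t_2).$$

This sequence satisfies the drift condition. Also $\sum_{t_2\le t<T}\eta|A_t|\le1$: the sum is at most $\eta\lambda+\lambda^2/(2\kappa)$ in the first case, and at most $\lambda\eta(T-t_2)$ in the second.

Start from $y_1=0$. Let $r_t$ equal a constant $r$ for $t<t_2$, and zero afterwards. Choose $r$ so that $y_{t_2}=c_0M$. Then

$$r=\frac{c_0M\lambda}{(1+\eta\lambda)^{t_2-1}-1}\le c_0L_HM^2,$$

by $1+\eta\lambda\ge e^{\eta\lambda/2}$ and the hypothesis on $t_1$. Moreover $0\le y_t\le ec_0M\le M/2$ for all $t$, so Lemma 8 applies. Since $y_{t_1}\le(1+\eta\lambda)^{-n}y_{t_2}$,

$$y_{t_2}-y_{t_1}\ge c_0M(1-e^{-\lambda w/2})\ge c_0M\lambda w/4.$$

By (16), this gives the first term of (7). $\square$

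### C.3 Proof of Proposition 4

For part 1, apply Lemma 8 with the constant scalar sequences

$$A_t=-M_H/2,\qquad y_t=2c_0L_HM^2/M_H,\qquad r_t=-c_0L_HM^2.$$

The true window influence is zero. The second coordinate of the WIE solution is $y_1(1+\eta M_H/2)^{t-1}$. By Bernoulli's inequality, its increment over the window is at least $c_0wL_HM^2(1+\eta M_H/2)^{t_1-1}$.

For part 2, take $A_s=0$ and $y_1=0$. Let $r_s=\pm c_0L_HM^2$ for $1\le s\le\lfloor1/(\eta L_HM)\rfloor$, and $r_s=0$ afterwards. The two runs are locally indistinguishable. At the stated times, their values of $y_t$ are opposite and have magnitude between $c_0M/2$ and $c_0M$. $\square$

### C.4 Proof of Proposition 5

**Step 1: The losses.** Fix a small absolute constant $\varepsilon>0$, take $T$ large, and put $\alpha=T^{-1/4}$. Implied constants below do not depend on $\varepsilon$ or $T$. Let

$$\gamma(u)=1+\varepsilon\sin u,\qquad A(u)=2\Big(1-\frac{\gamma(u+\alpha)}{\gamma(u)}\Big).$$

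The function $A$ and its first three derivatives are $O(\varepsilon\alpha)$. Fix a smooth, compactly supported $\chi_1$ with $\chi_1(u)=u$ on $[-1,1]$. Fix a smooth $\vartheta$ that equals $0$ on $(-\infty,1/10]$ and $1$ on $[1/8,\infty)$. On $\mathbb R^3$, define

$$f_\pm(x,y,\xi)=-4\chi_1\Big(\frac x{2\sqrt T}\Big)+\frac{\alpha^2}2A\Big(\frac x\alpha\Big)\chi_1\Big(\frac y\alpha\Big)^2+\frac{(\xi-M/2)^2}4\mp\varepsilon M^3\vartheta\Big(\frac\xi M\Big)\chi_1\Big(\frac yM\Big).$$

Take $\ell_j=NM\xi/4$ and $\ell_i=\frac N{N-1}f_\pm$ for $i\ne j$, and initialize at zero.

The Hessian of $f_\pm$ has norm at most $1/2+o(1)$, and its third derivative has norm $O(\varepsilon)+o(1)$. So (B2) holds. The training loss is $F=f_\pm+M\xi/4$, for which $F_0\le C$. Both recorded runs are $\theta^{[t]}=(\alpha^2t,0,0)$. The two datasets agree on $\{\xi\le M/10\}$, so they are locally indistinguishable.

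**Step 2: The LOO runs.** The LOO run $(x_t,y_t,\xi_t)$ is gradient descent on $f_\pm$ with step size $1/2$. It has $y_1=0$ and $\xi_t=\frac M2\big(1-(3/4)^t\big)$, which lies in $[M/8,M/2]$ for $t\ge1$.

As long as $|y_t|\le M$, we have $x_{t+1}=x_t+\alpha^2+O(\varepsilon M^2)$. Since $TM=1$, it follows that $x_t=\alpha^2t+O(\varepsilon M)$. For $t\ge1$ we then get

$$y_{t+1}=\Big(\frac{\gamma(\alpha t+\alpha)}{\gamma(\alpha t)}+O(\varepsilon^2M)\Big)y_t\pm\frac{\varepsilon M^2}2.$$

Thus $Y_t=\pm y_t/\gamma(\alpha t)$ satisfies

$$Y_{t+1}=\big(1+O(\varepsilon^2/T)\big)Y_t+\frac{\varepsilon M^2}{2\gamma(\alpha t+\alpha)}.$$

This gives $Y_t\asymp\varepsilon M^2(t-1)$, and hence $|y_t|=O(\varepsilon M)$. For small $\varepsilon$, induction shows that $|y_t|\le M$ holds through step $T$, and that $\|\mu^{[t]}\|\le M$.

**Step 3: Separation.** For $T/4\le t\le T/2$, we have $Y_t\asymp\varepsilon M$ in both runs, and

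$$\pm(y_{t+1}-y_t)=Y_t\big(\gamma(\alpha t+\alpha)-\gamma(\alpha t)\big)+O(M^2).$$

Since $\alpha\to0$ and $\alpha T\to\infty$, the average of $|\gamma(\alpha t+\alpha)-\gamma(\alpha t)|$ over these times is at least $c\varepsilon\alpha$. The two window influences therefore differ on average by at least $c\varepsilon^2M\alpha-O(M^2)$. On one of the two problems, any local estimator has average expected error at least half of this amount. $\square$

## D Implementation Details of AWE

Suppose that the blocks have $m$ steps each, $M_Hh\le1/2$, and $\Phi$ is the default. By (11),

$$\langle q,\widehat{\Delta\theta}\rangle=\sum_k\langle u_k(\Phi)q,\,a_k\rangle.$$

The vectors $u_k(\Phi)q$ do not depend on $j$. Once they are known, we run the usual backward adjoint sweep inside each block, starting block $k$ from $u_k(\Phi)q$. This scores all training points with $Jm$ Hessian-vector products (HVPs).

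It remains to compute the starting vectors. In the sector $|\arg\phi|\le\pi/(2J)$ we have $\operatorname{Re}\phi^J\ge0$, so $|G_l|\le1$ and $|u_k|\le2$. This sector contains the Bernstein ellipse of $[1/3,5/3]$ with parameter $\varrho=1+c/J$. A function analytic and bounded by $2$ in that ellipse has degree-$d$ Chebyshev truncation error at most $4\varrho^{-d}/(\varrho-1)$ (Trefethen, 2013, Theorem 8.2). So degree $d=O(J\log(J/\epsilon))$ approximates every $u_k$ to accuracy $\epsilon\le1/2$.

The Chebyshev vectors are shared by all $k$, and one product with $\Phi$ costs $2m$ HVPs. The total is $O(Jm\log(J/\epsilon))$ HVPs, together with $O(Jd)$ vector additions and storage for $O(J)$ vectors. Under (A1)–(A4), $\|a_k\|\le3M+2h\tilde B$, so truncation changes each score by at most $\epsilon J(3M+2h\tilde B)\|q\|$.

For the time-varying queries of Xu et al. (2026), the target equals

$$\langle q(t_2),\Delta\theta\rangle+\langle q(t_2)-q(t_1),\mu^{[t_1]}\rangle.$$

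The score $\langle q(t_2),\widehat{\Delta\theta}\rangle$ therefore has error at most $\|q(t_2)\|$ times the bound (3), plus $M\|q(t_2)-q(t_1)\|$.
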